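\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\T{{\rm T}}
\def\E{{\rm E}}
\def\N{{\rm N}}
\def\d{{\rm d}}
\def\R{\mathbb{R}}
\def\tr{{\rm tr}}
\def\Var{{\rm Var}}
\def\IC{{\rm IC}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{\large\bf Attaining the optimal bias exponent with an information criterion for the Bayesian generalized fused lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For spatial regression with the Bayesian generalized fused lasso, Kakikawa and Ninomiya constructed an information criterion from an asymptotic evaluation of the bias of the training loss, with the number $p$ of coefficients fixed. We construct a criterion whose bias is bounded for finite sample size $n$, for every log-concave prior and every rule of hyperparameter selection. In a balanced design, the bias is at most $\exp\{-c(n/p)^2\}$ up to polynomial factors. The exponent, including its constant, cannot be improved. In a basic regional model, the optimal $c$ is $2w_0^2$ for a fixed hyperparameter and $w_0^2/2$ for the least favorable selection rule, where $w_0$ is the distance from the real axis to the nearest complex zero of the normal distribution function. We also obtain the limit of the actual bias of the training loss without a nondegeneracy condition. For random explanatory variables, it contains a term missing from the earlier formula.
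\end{abstract}

\section{Introduction}

Regression coefficients in spatial data often stay constant over groups of neighboring regions and jump between groups. Spatially varying coefficients (SVC) models (Gelfand et al.\ 2003) estimated by the generalized fused lasso (Hoefling 2010) capture this structure. Reading the penalty as a prior, as Park and Casella (2008) did for the lasso, yields a predictive distribution. To choose its hyperparameters and assess the result, one needs an estimator of predictive risk.

The usual estimator is the widely applicable information criterion (WAIC; Watanabe 2010). Ninomiya (2021) proposed the prior intensified information criterion (PIIC) to allow for a log prior of order $n$ and for hyperparameters chosen from the data. Kakikawa and Ninomiya (2025), henceforth KN, adapted it to the generalized fused lasso. Their Theorem 2 states that the asymptotic bias of the training loss is the number $|\mathcal J^{(3)}|$ of nonzero fused groups, and their Theorem 3 adds a term $\tr(J_1^{-1}J_2)$ for hyperparameter selection. These statements concern the expectation of a weak limit for fixed $p$ and give no rate. They exclude degenerate hyperparameters through a condition (C2), and they treat one idealized selector under a smoothness condition (C3).

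Other work addresses parts of this problem. Posterior covariance formulas give a first-order correction under strong priors (Iba and Yano 2023; Iba 2023). For smooth estimation in fixed dimension, Yanagihara and Fujisawa (2012) reduced the bias to any fixed power of $1/n$. For quadratic loss, the optimism due to discontinuous selection was studied by Mikkelsen and Hansen (2018) and Tibshirani and Rosset (2019). The randomized estimators of Tian (2020) and Oliveira et al.\ (2021) cover general rules, but they are unbiased for the risk at an inflated noise level. We know of no result that determines how small the bias can be for the log-loss of a Bayesian predictive distribution with a nonsmooth prior.

This paper answers that question. Let $h$ be the leverage of a point at which a prediction is made; it is typically of order $p/n$. The contribution of that point to the bias of our criterion decays like $\exp(-2w^2/h^2)$ for fixed hyperparameters, and like $\exp\{-w^2/(2h^2)\}$ for an arbitrary selection rule, up to an arbitrarily small loss in the constants. Here $w$ is the half-width of a strip in which the standardized predictive density has no complex zeros, and $w=\sqrt2$ is always admissible. Neither (C2) nor (C3) is used, and $p$ may grow. Lower bounds for all criteria of moderate size show that both constants are sharp.

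Several ingredients are borrowed. The link between predictive risk and the heat equation is due to George et al.\ (2006). Unbiased estimation by inverting that equation goes back to Kolmogorov (1950), the use of complex arguments for this purpose to Stefanski (1989), and the band-limited deconvolution kernel to Stefanski and Carroll (1990). Our contribution is to combine these with analyticity in the future response, which survives any selection rule, and to prove matching lower bounds.

Section 2 sets out the model and evaluates the bias of the training loss. Section 3 constructs the criterion and derives the main results, Theorems 2 and 3. Section 4 establishes their optimality, and Section 5 concludes. The longer proofs are in the appendices.

\section{Model specification and properties of the predictive distribution}

\subsection{Regression model and predictive risk}

Let $y_i=x_i^\T\xi_0+\varepsilon_i$ for $i=1,\ldots,n$. The errors are independent $\N(0,1)$ variables, independent of $X=(x_1,\ldots,x_n)^\T$; a known variance has been scaled to one. In an SVC model, $x_i\in\R^p$ is the Kronecker product of a region indicator and a vector of explanatory variables. The prior is proportional to $\exp\{-n\rho_\lambda(\xi)\}$ on a closed convex set $\Xi$ with nonempty interior, where
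\[
\rho_\lambda(\xi)=\sum_j\lambda_j|\xi_j|+\sum_{(j,k)\in E}\lambda_{jk}|\xi_j-\xi_k|
\]
for an edge set $E$ and nonnegative weights $\lambda$. In Sections 2.2 and 3, any family of log-concave priors, proper or not, may be used instead.

A \emph{selection rule} is any measurable map $y\mapsto\hat\lambda(y)$ from $\R^n$ to the candidate hyperparameters, and it may depend on $X$. Minimizing WAIC or PIIC, and choosing among classes of priors, are examples. The loss at a point $(t,x)$ is
\[
L(t,x;y)=-\log\int(2\pi)^{-1/2}e^{-(t-x^\T\xi)^2/2}\,\pi\{\d\xi\mid y,X;\hat\lambda(y)\}.
\]
With $\tilde y\sim\N(x^\T\xi_0,1)$ independent of the data, the predictive risk given the design is
\[
R(X)=\int\E[L(\tilde y,x;y)\mid X]\,\nu(\d x).
\]
For non-random explanatory variables, $\nu=\sum_i\delta_{x_i}$. For random ones, $\nu$ is $n$ times their distribution, which we take to be known, as KN do. We assume that $R(X)$ and $\int|x|^2\d\nu$ are finite. For unconditional statements we use the following condition, which is (C1) of KN together with convexity.
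\begin{itemize}
\item[(A1)] The dimension $p$ is fixed, and $\Xi$ is compact, convex and contains $\xi_0$. The $x_i$ are independent and identically distributed, $\E|x_1|^4<\infty$, and $J=\E[x_1x_1^\T]$ is positive definite.
\end{itemize}

\subsection{Analytic continuation of the predictive density}

Suppose that $G=X^\T X$ is invertible. For $x\ne0$, define
\[
h=h_x=x^\T G^{-1}x,\qquad \eta=\frac h{1+h},\qquad \hat y_x=x^\T G^{-1}X^\T y.
\]
Let $\E_+$ denote the posterior expectation after the pseudo-observation $(\hat y_x,x)$ is added, with the hyperparameter kept at $\hat\lambda(y)$. Put
\[
\vartheta=\frac{x^\T\xi-\hat y_x}{\sqrt\eta},\qquad M_x(z;y)=\E_+e^{z\vartheta},\qquad \psi_x(z;y)=\frac{z^2}2-\log M_x(z;y).
\]
Expanding the square in the definition of $L$ gives
\begin{equation}\label{eq:L}
L(\hat y_x+z/\sqrt\eta,x;y)=L(\hat y_x,x;y)+\frac{z^2}{2h}+\psi_x(z;y).
\end{equation}
The attainable accuracy is governed by a number $w>0$ with the following property.
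\begin{itemize}
\item[(A2)] For every $y$ and $\nu$-almost every $x\neq0$, the entire function $M_x(\cdot\,;y)$ has no zero in $|\im z|<w$.
\end{itemize}

\begin{lemma}\label{lem1}
For every selection rule, $0\le\psi_x''\le1$ on $\R$, and (A2) holds with $w=\sqrt2$. Whenever (A2) holds and $w'<w$, the function $\psi_x$ is holomorphic in $|\im z|<w$ and $|\psi_x''|\le C$ in $|\im z|\le w'$, where $C$ depends only on $w$ and $w'$.
\end{lemma}

The proof is in Appendix A. Thus (A2) is no restriction; it only lets us exploit a wider strip when there is one.

\subsection{Limit of the bias of the training loss}

We first determine the quantity evaluated in Theorem 2 of KN. Assume (A1), fix $\lambda$, and let
\[
B_n=\E R(X)-\E\sum_{i=1}^nL(y_i,x_i;y).
\]
Let $\xi^*$ minimize $(\xi-\xi_0)^\T J(\xi-\xi_0)/2+\rho_\lambda(\xi)$ over $\Xi$. Writing $\rho_\lambda'$ for the directional derivative, put
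\[
\Delta=\xi_0-\xi^*,\qquad K=J+{\rm Cov}(x_1x_1^\T\Delta),\qquad \mathcal C=\{u:\rho_\lambda'(\xi^*;u)=\Delta^\T Ju\}.
\]
Let $\Sigma(s)$ be the covariance matrix of the distribution on the cone $\mathcal C$ whose density, with respect to Lebesgue measure on its linear span, is proportional to $\exp(s^\T u-u^\T Ju/2)$.

\begin{theorem}\label{th1}
If (A1) holds and $\xi^*$ is interior to $\Xi$, then $B_n\to\tr\{K\,\E\Sigma(s)\}$, where $s\sim\N(0,K)$. If $\mathcal C$ is a subspace and the columns of $A$ form a basis of it, the limit is
\begin{equation}\label{eq:sand}
\dim\mathcal C+\tr\{(A^\T JA)^{-1}A^\T(K-J)A\}.
\end{equation}
\end{theorem}

The proof is in Appendix B. Formula \eqref{eq:sand} has the sandwich form found by Ninomiya (2021), and truncated normal posterior limits occur in Bochkina and Green (2014).

KN use (C2) to obtain subgradients strictly between $-1$ and $1$. With positive weights, $\mathcal C$ is then the subspace of vectors that are constant on fused groups and vanish on zero groups, so $\dim\mathcal C=|\mathcal J^{(3)}|$. The second term of \eqref{eq:sand} is absent from their result because their property (R3) takes the score covariance to be $J$, whereas for random explanatory variables it is $K$. For example, if $p=1$, $J=1$ and $\xi_0>\lambda>0$, the limit is $1+\lambda^2\Var(x_1^2)$ rather than $1$.

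The selection term also needs a different treatment. In (C3) of KN, $J_1$ is the Hessian of $\lambda\mapsto(\xi^*_\lambda-\xi_0)^\T J(\xi^*_\lambda-\xi_0)/2$ at an interior minimizer $\lambda^*$. Since $\rho_{t\lambda}=t\rho_\lambda$, comparing the minimization problems for two values of $t$ shows that this function is nondecreasing along rays from the origin. It is therefore constant on a segment ending at $\lambda^*$, and $J_1$ is singular. The construction below uses no derivative with respect to $\lambda$.

\section{Construction of the criterion}

Until Corollary 1, we condition on a design with invertible $G$. We write $N$ for an auxiliary standard normal variable and $P_tF(v)=\E F(v+\sqrt tN)$. The inverse Fourier transform is $\check F(s)=(2\pi)^{-1}\int e^{i\omega s}F(\omega)\d\omega$. For a Schwartz function $F$ and any $B>0$, four integrations by parts give
\begin{equation}\label{eq:ker}
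|\check F(s)|\le\frac{\|F\|_1+B^4\|F^{(4)}\|_1}{1+B^4s^4}.
\end{equation}

\subsection{An exact expression for the risk}

Fix $x\neq0$, and define
\[
q=q_x=\frac{XG^{-1}x}{\sqrt{h(1+h)}},\qquad g_x(y)=\E_N\,\psi_x(\sqrt hN;\,y-\sqrt hNq).
\]
The selection rule is applied anew to each perturbed data vector.

As $|q|^2=1/(1+h)$, we can write $y=y^\circ+Vq$, where $V=(1+h)q^\T\varepsilon\sim\N(0,1+h)$ is independent of $y^\circ$. Then $\hat y_x=x^\T\xi_0+\sqrt\eta V$. We abbreviate $y^\circ+vq$ to $y_v$ and $g_x(y_v)$ to $g(v)$.

The variable $U=\sqrt\eta(\tilde y-\hat y_x)$ has variance $h$, and its covariance with $V$ is $-h$. Hence $V+U$ is standard normal and independent of $U$. Writing $y=y_{(V+U)-U}$ and putting $z=U$ in \eqref{eq:L}, we obtain the following identity.

\begin{lemma}\label{lem2}
Whenever $\psi_x(U;y)$ is integrable,
\[
\E L(\tilde y,x;y)=\E L(\hat y_x,x;y)+\tfrac12+\E[P_1g(0)].
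\]
\end{lemma}

The observable $g_x(y)=g(V)$ has conditional mean $P_{1+h}g(0)$, so the remaining task is to remove an excess variance $h$ in one dimension. Fix $\tau>0$, $\kappa>1$ and a smooth even function $0\le\chi\le1$ that equals one on $[-1,1]$ and vanishes outside $[-\kappa,\kappa]$. For $W\in[1,\infty]$, set
\[
W_x=\min(W,\tau/h_x),\qquad k_x(s)=\frac1{2\pi}\int\cos(\omega s)\,\chi(\omega/W_x)\,e^{h_x\omega^2/2}\,\d\omega.
\]
Our criterion is
\begin{equation}\label{eq:IC}
\IC=\int\Big\{L(\hat y_x,x;y)+\frac12+b_x(y)\Big\}\nu(\d x),\qquad b_x(y)=\int k_x(s)\,g_x(y+sq_x)\,\d s.
\end{equation}
We set $b_x=0$ if $W_x<1$ or $x=0$; the point $x=0$ contributes no bias. Subtracting the training loss from $\IC$ gives the penalty that replaces those of KN.

For $W_x\ge1$, the Fourier transform of $P_{1+h}k_x$ is $\chi(\omega/W_x)e^{-\omega^2/2}$. Therefore
\begin{equation}\label{eq:bias}
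P_1g(0)-\E[b_x\mid y^\circ]=\int g(v)r(v)\,\d v,
\end{equation}
where $r$ has Fourier transform $\{1-\chi(\omega/W_x)\}e^{-\omega^2/2}$. Put
\[
\delta_x=(1+W_x)^4\exp(-W_x^2/2).
\]
Since $W_x\ge1$ implies $h\le\tau$, inequality \eqref{eq:ker} with $B=1$ gives
\begin{equation}\label{eq:r}
|r(v)|+|P_hr'(v)|\le C\delta_x/(1+v^4).
\end{equation}
Here and in Theorems 2 and 3, the constants depend only on $w$, $\tau$, $\kappa$ and $\chi$. They do not depend on $n$, $p$, $X$, $\xi_0$, the priors or the rule.

\subsection{Fixed hyperparameters}

Suppose that the rule is constant and that $\kappa\tau<2w$. Passing from $y^\circ$ to $y_v$ multiplies the augmented posterior density by a factor proportional to
\[
\exp(vq^\T X\xi+v\sqrt\eta\,x^\T\xi)=\exp(v\,x^\T\xi/\sqrt\eta),
\]
and it lowers $\vartheta$ by $v$. With $\Psi=\psi_x(\cdot\,;y^\circ)$, it follows that
\begin{equation}\label{eq:shift}
\psi_x(z;y_v)=\Psi(v+z)-\Psi(v),\qquad g=\Psi-P_h\Psi.
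\end{equation}
By Lemma 1, $|g|\le h/2$ on $\R$. Thus \eqref{eq:bias} and \eqref{eq:r} bound the bias at $x$ by $Ch\delta_x$. This bound also holds when $W_x<1$, because then $b_x=0$ and $\delta_x\ge e^{-1/2}$.

It remains to control the size of $b_x$ when $W_x\ge1$, since $k_x$ can be exponentially large. Choose $w'$ with $\kappa\tau/2<w'<w$. By \eqref{eq:shift} and Lemma 1, $g$ is holomorphic with $|g|\le Ch$ on $|\im z|\le w'$. The Poisson formula for this strip expresses $g$ on $\R$ as the convolution of $\re g(\cdot+iw')$ with a kernel whose Fourier transform is $1/\cosh(w'\omega)$. Hence
\[
|b_x|=|k_x*g(V)|\le Ch\|\check F\|_1,\qquad F(\omega)=\frac{\chi(\omega/W_x)e^{h\omega^2/2}}{\cosh(w'\omega)}.
\]
On the support of $F$ we have $h|\omega|\le\kappa\tau$. So $F$ and its first four derivatives are bounded by $Ce^{-(w'-\kappa\tau/2)|\omega|}$, and \eqref{eq:ker} gives $\|\check F\|_1\le C$. This proves the following theorem.

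\begin{theorem}\label{th2}
Let the hyperparameters be fixed, and let (A2) hold with $\kappa\tau<2w$. Then $|b_x(y)|\le Ch_x$ for every $y$, and for every $\xi_0\in\R^p$,
\[
|\E\,\IC-R(X)|\le C\int h_x\delta_x\,\nu(\d x).
\]
\end{theorem}

For non-random explanatory variables, $\int h_x\d\nu=p$, so $|\int b_x\d\nu|\le Cp$ even for $W=\infty$.

A simpler version needs only posterior variances. If $b_x$ is replaced by $-h\psi_x''(0;y)/2=-h(1-\Var_+\vartheta)/2$, the bias is at most $\int h_x^2\d\nu/16$. Indeed, the bias at $x$ is, up to sign, the expected remainder in the first-order expansion of $t\mapsto P_t\Psi(0)$ from $1+h$ to $1$. The second derivative of this function is $\E[(N^2-1)\{\Psi''(\sqrt tN)-1/2\}]/(4t)$, whose absolute value is at most $1/8$ because $\E|N^2-1|<1$.

\subsection{Hyperparameters selected from the data}

Now let the rule be arbitrary, and suppose that $\kappa\tau<w$. Identity \eqref{eq:shift} fails, and $\psi_x(z;y)$ may be discontinuous in $y$. It is still holomorphic in $z$, and this suffices. We measure the amount of shrinkage by
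\[
d_x(y)=\psi_x'(0;y)=-\E_+\vartheta,\qquad a_x=\sup_{s\in\R}\frac{\{\E\,d_x(y+sq)^2\}^{1/2}}{1+|s|}.
\]
This quantity is bounded uniformly over rules in the usual settings. If $\Xi$ is compact and contains $\xi_0$, then
\begin{equation}\label{eq:a}
a_x\le\sqrt{1+h}+|x|\,{\rm diam}(\Xi)/\sqrt\eta.
\end{equation}
If $\Xi=\R^p$ and all candidates $\rho_\lambda$ are $\ell$-Lipschitz, then $a_x\le n\ell|G^{-1}x|/\sqrt\eta$, because the gradient of the log posterior has posterior mean zero. For real $z$, Lemma 1 gives
\begin{equation}\label{eq:lin}
0\le\psi_x(z;y)-d_x(y)z\le z^2/2.
\end{equation}
Hence $a_x<\infty$ justifies Lemma 2, identity \eqref{eq:bias} and the changes of order of integration below.

We begin with the bias when $W_x\ge1$. By \eqref{eq:lin}, the nonlinear part of $\psi_x$ contributes at most $h\|r\|_1/2$ to \eqref{eq:bias}. By Gaussian integration by parts, the linear part contributes
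\[
\int d_x(y_v)\,\E_N[\sqrt hN\,r(v+\sqrt hN)]\,\d v=h\int d_x(y_v)P_hr'(v)\,\d v.
\]
The function $(1+v^4)^{-1}$ is at most $C$ times its image under $P_{1+h}$. Consequently,
\[
\int\frac{\E|d_x(y_v)|}{1+v^4}\,\d v\le C\int\frac{\E|d_x(y+sq)|}{1+s^4}\,\d s\le Ca_x.
\]
With \eqref{eq:r}, this bounds the bias at $x$ by $Ch(1+a_x)\delta_x$. When $W_x<1$, we use $\E[U\mid y]=-\eta V$ and \eqref{eq:lin} to get $|\E\psi_x(U;y)|\le h/2+\eta\sqrt{1+h}\,a_x$, which gives the same bound.

We next bound the size of $b_x$ when $W_x\ge1$. A change of variables gives
\[
b_x(y)=\int\tilde k(s;y+sq)\,\d s,\qquad \tilde k(s;y)=\E_N[k_x(s+\sqrt hN)\psi_x(\sqrt hN;y)].
\]
For fixed $y$, the Fourier transform of $\tilde k(\cdot\,;y)$ is $\chi(\omega/W_x)Q(\omega)$, where
\[
Q(\omega)=e^{h\omega^2/2}\,\E_N[e^{i\omega\sqrt hN}\psi_x(\sqrt hN;y)]=\E_N\,\psi_x(\sqrt hN+ih\omega;y).
\]
The second equality is a shift of the contour of integration, which Lemma 1 permits for $h|\omega|<w$. It removes the large factor $e^{h\omega^2/2}$.

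Choose $\kappa'$ with $\kappa<\kappa'<w/\tau$. On the complex disc $|\omega|\le\kappa'W_x$, Lemma 1 yields
\[
|Q(\omega)|\le h|\omega||d_x(y)|+C(h+h^2|\omega|^2)\le CW_xh\{1+|d_x(y)|\}.
\]
By Cauchy's estimate, each derivative of $Q$ on $[-\kappa W_x,\kappa W_x]$ gains a factor $C/W_x$. Applying \eqref{eq:ker} with $B=W_x$, we find
\[
|\tilde k(s;y)|\le\frac{CW_x^2h\{1+|d_x(y)|\}}{1+W_x^4s^4}.
\]
Minkowski's inequality now gives $(\E b_x^2)^{1/2}\le CW_xh(1+a_x)$. Integrating over $x$, we reach the following theorem.

\begin{theorem}\label{th3}
Let $\hat\lambda$ be any selection rule with $S=\int h_x(1+a_x)\,\nu(\d x)<\infty$, and let (A2) hold with $\kappa\tau<w$. Then
\begin{align*}
|\E\,\IC-R(X)|&\le C\int h_x(1+a_x)\,\delta_x\,\nu(\d x),\\
\Big\{\E\Big(\int b_x\,\d\nu\Big)^2\Big\}^{1/2}&\le C\int h_x(1+a_x)\,W_x\,\nu(\d x).
\end{align*}
\end{theorem}

If all leverages are at most $\bar h\le\tau$, then any $W\in[1,\tau/\bar h]$ gives a bias of at most $CSW^4e^{-W^2/2}$ with a correction of size at most $CSW$. Suppose further that $S$ grows polynomially in $n$ and $\bar h^2\log n\to0$. By Lemma 1, a bias of order $\exp(-c/\bar h^2)$ is then attainable for every $c<1$ with any rule, and for every $c<4$ with fixed hyperparameters. When $\bar h={\rm O}(p/n)$, this covers all $p={\rm o}(n/\sqrt{\log n})$.

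In the setting of KN, we can also average over the design. Let $\mathcal G$ be the event that $G-nJ/2$ is positive semidefinite, and set $\IC=0$ outside $\mathcal G$.

\begin{corollary}
Assume (A1), and take $\kappa\tau<\sqrt2$ and $W\ge2\sqrt{\log n}$. Uniformly over $\xi_0\in\Xi$, candidate families and selection rules,
\[
\E\,\IC-\E R(X)={\rm o}(n^{-1/2}).
\]
If $x_1$ is bounded and $W\ge\sqrt n$, the difference is ${\rm O}(e^{-cn})$ for some $c>0$.
\end{corollary}

The proof is in Appendix C.

\section{Optimality of the criterion}

Theorems 2 and 3 allow $\tau$ up to $2w$ and $w$, respectively. We now show that neither limit can be improved by another criterion.

Consider $p$ regions with $n/p$ observations each and only a regional intercept, so that $h=p/n$. Take $\Xi=\R^p$ and $\rho_\lambda(\xi)=\lambda\sum_j|\xi_j|$, with candidates $\lambda\in\{0,\lambda_0\}$ for a fixed $\lambda_0>0$. For a rule $\hat\lambda$, define the least attainable bias
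\[
\mathcal D_n(\hat\lambda)=\inf_T\sup_{\xi_0\in\R^p}|\E T-R(X)|,
\]
where $T$ ranges over all statistics with $\sup_{\xi_0}\E|T|\le n^4$. With $\Phi$ the standard normal distribution function extended to $\mathbb C$, let
\[
w_0=\min\{|\im z|:\Phi(z)=0\}.
\]
The tables of Fettis et al.\ (1973) give $w_0\approx2.816$; this numerical value is not used in the proof.

\begin{theorem}\label{th4}
Let $n\to\infty$ with $p={\rm o}(n/\log n)$. For the constant rule $\hat\lambda\equiv\lambda_0$,
\[
\mathcal D_n(\lambda_0)=\exp\big[-\{2w_0^2+{\rm o}(1)\}(n/p)^2\big].
\]
Over all selection rules,
\[
\sup_{\hat\lambda}\mathcal D_n(\hat\lambda)=\exp\big[-\{w_0^2/2+{\rm o}(1)\}(n/p)^2\big].
\]
Criterion \eqref{eq:IC} attains both exponents to within an arbitrarily small error in the constant.
\end{theorem}

The proof is in Appendix D. It shows that the second exponent already occurs for a rule that compares one regional mean with a threshold. It also shows that the lower bounds persist when $n^4$ is replaced by any sequence $e^{{\rm o}(n/p)}$.

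\section{Conclusion}

We replaced a first-order asymptotic bias correction by one with finite-sample error bounds, valid for arbitrary hyperparameter selection. The bias decays exponentially in the inverse square of the leverage, at a rate set by the complex zeros of the predictive density. In the model of Section 4, the least favorable selection rule divides the optimal exponent by exactly four.

The results assume a correct linear mean, normal errors of known variance and a design of full column rank. They concern exact evaluation of \eqref{eq:IC}, which under selection requires refitting along one line in data space for each $x$. We have not studied its numerical implementation. Unknown variance, and priors that are not log-concave such as the horseshoe, remain to be treated.

\appendix

\section{Proof of Lemma 1}

We use Theorem 5.1 of Brascamp and Lieb (1976) in the following form. If a probability density is $\exp(-\xi^\T H\xi/2)$ times a log-concave function, with $H$ positive definite, then $\Var(x^\T\xi)\le x^\T H^{-1}x$.

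For real $t$, the augmented posterior tilted by $e^{t\vartheta}$ has this form with $H=G+xx^\T$, and $x^\T H^{-1}x=\eta$. Thus $\vartheta$ has variance at most one under every such tilt, which gives $0\le\psi_x''\le1$.

Let $\mu_t$ be the tilted mean, and put $m_t(z)=e^{-z\mu_t}M_x(t+z;y)/M_x(t;y)$. From $\cos u\ge1-u^2/2$ we get $\re m_t(is)\ge1-s^2/2$, so (A2) holds with $w=\sqrt2$.

The variance bound also gives $|m_t(z)|\le m_t(\re z)\le e^{|z|^2/2}$. Under (A2), $\log m_t$ is therefore holomorphic on $|z|<w$, vanishes at zero, and has real part at most $w^2/2$. The Borel--Carath\'eodory inequality and Cauchy's estimate bound its second derivative on $|z|\le w'$ in terms of $w$ and $w'$. Since $\psi_x''(t+is;y)=1-(\log m_t)''(is)$, the lemma follows. \qed

\section{Proof of Theorem 1}

Truncate $x_i$ at a level at which its second moment matrix still exceeds $3J/4$. Hoeffding's inequality, applied entrywise, then gives
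\begin{equation}\label{eq:G}
{\rm P}(\mathcal G^c)\le Ce^{-cn}.
\end{equation}
Since $0\le L(t,x;y)\le C(1+t^2+|x|^2)$, the sums considered below have $L^2$ norm ${\rm O}(n)$. By the Cauchy--Schwarz inequality, $\mathcal G^c$ contributes ${\rm o}(1)$ to their expectations, so we may work on $\mathcal G$.

\medskip\noindent
(i) Limit of the posterior mean

\medskip
Let $F(u)=\rho_\lambda(\xi^*+u)-\rho_\lambda(\xi^*)-\Delta^\T Ju$, and let $F_0$ be its directional derivative at zero. Optimality of $\xi^*$ and convexity give $F\ge F_0\ge0$. As $\rho_\lambda$ is polyhedral, $F=F_0$ near zero, and $F_0$ is a maximum of finitely many linear forms with zero set $\mathcal C$. The error bound of Hoffman (1952) for linear inequalities gives $F_0(u)\ge c\,{\rm dist}(u,\mathcal C)$.

Put $J_n=G/n$ and $s_n=n^{-1/2}\sum_i\{x_i(\varepsilon_i+x_i^\T\Delta)-J\Delta\}$. Then $(s_n,J_n)$ converges in distribution to $(s,J)$. The posterior density of $u=\sqrt n(\xi-\xi^*)$ on $\sqrt n(\Xi-\xi^*)$ is proportional to
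\[
\exp\{s_n^\T u-u^\T J_nu/2-nF(u/\sqrt n)\}.
\]
Consider first a deterministic sequence $(s_n,J_n)\to(s,J)$. Substitute $u=u_1+u_2/\sqrt n$, with $u_1$ in the span of $\mathcal C$ and $u_2$ orthogonal to it. For fixed $(u_1,u_2)$ and large $n$, we have $nF(u/\sqrt n)=F_0(\sqrt nu_1+u_2)$.

If $u_1\notin\mathcal C$, this diverges. If $u_1$ lies in the relative interior of $\mathcal C$, then for each $u'\in\mathcal C$ we eventually have $\sqrt nu_1-u'\in\mathcal C$. By subadditivity, the limit is then $\inf_{u'\in\mathcal C}F_0(u'+u_2)$, which is finite and does not depend on $u_1$. The unnormalized density times $1+|u|$ is at most $C\exp(-c|u_1|^2-c|u_2|)$. By dominated convergence, the posterior mean $\bar u$ tends to the mean $\mu(s)$ of the distribution defining $\Sigma(s)$. For the random sequence, the extended continuous mapping theorem gives $(s_n,\bar u)\to(s,\mu(s))$ in distribution.

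On $\mathcal G$, comparison with $u=0$ shows that the posterior mode has norm at most $C|s_n|$. Along each ray from the mode, the density at distance $t$ is $e^{-ct^2}$ times a nonincreasing function of $t$. The mean distance from the mode is therefore bounded, and
\begin{equation}\label{eq:ubar}
|\bar u|\le C\min(1+|s_n|,\sqrt n).
\end{equation}

\medskip\noindent
(ii) Convergence of the expectation

\medskip
Let $\bar\xi$ be the posterior mean of $\xi$, and put $e=x^\T(\xi-\bar\xi)$. Then
\[
L(t,x;y)=\tfrac12\log(2\pi)+\tfrac12(t-x^\T\bar\xi)^2-\mathcal R(t,x),\qquad \mathcal R=\log\E_{\rm post}\exp\{(t-x^\T\bar\xi)e-e^2/2\}.
\]
Write $\mathbb P_n$ and $\mathbb P$ for the empirical and true distributions of $(y_i,x_i)$. Expanding the square around $\xi^*$ and discarding a term of mean zero gives
\[
B_n=\E[s_n^\T\bar u-\bar u^\T(J_n-J)\bar u/2]+\E[(\mathbb P_n-\mathbb P)(n\mathcal R)].
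\]
By \eqref{eq:ubar}, the first integrand is bounded in absolute value by $C(1+|s_n|^2+n\|J_n-J\|^2)$. This is uniformly integrable, as are the squares of any normalized i.i.d.\ sums with finite variance. Its expectation thus tends to $\E[s^\T\mu(s)]$. Since $\nabla\mu=\Sigma$, Gaussian integration by parts turns this into $\tr\{K\,\E\Sigma(s)\}$.

For the second term, the variance inequality of Appendix A with $H=G$ gives $\E_{\rm post}\exp(ze)\le\exp(h_xz^2/2)$ for real $z$, where $h_x\le C|x|^2/n$. Together with Jensen's inequality, this yields $|n\mathcal R|\le C|x|^2(1+t^2+|x|^2)$, an integrable envelope. Taylor expansion also gives, uniformly on $\mathcal G$ and for bounded $(t,x)$,
\[
n\mathcal R=\tfrac12\{(t-x^\T\bar\xi)^2-1\}\,n\E_{\rm post}e^2+{\rm O}(n^{-1/2}).
\]
The leading term is a polynomial of degree four in $(t,x)$ with bounded coefficients. Its image under $\mathbb P_n-\mathbb P$ tends to zero in $L^1$ by the law of large numbers. The remainder contributes ${\rm o}(1)$ by dominated convergence.

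Finally, if $\mathcal C$ is a subspace, then $\Sigma(s)=A(A^\T JA)^{-1}A^\T$, which gives \eqref{eq:sand}. \qed

\section{Proof of Corollary 1}

Since $0\le R(X)\le Cn$, the event $\mathcal G^c$ contributes ${\rm O}(ne^{-cn})$ by \eqref{eq:G}. On $\mathcal G$, put $t=n/|x|^2$. Then $h_x\le C/t$, so $\delta_x\le C(e^{-W^2/3}+e^{-ct^2})$. By \eqref{eq:a},
\[
nh_x(1+a_x)\le C(\sqrt n|x|^2+|x|^3)=Cn^{-1/2}|x|^4(t+\sqrt t).
\]
Theorem 3 therefore bounds the remaining bias by
\[
C\sqrt n\,e^{-W^2/3}+Cn^{-1/2}\,\E[|x|^4(t+\sqrt t)e^{-ct^2}].
\]
The last expectation tends to zero by dominated convergence, and it is ${\rm O}(e^{-c'n^2})$ for bounded $x$. Both assertions follow. \qed

\section{Proof of Theorem 4}

Put $m=n/p=1/h$, so that every power of $n$ is $e^{{\rm o}(m)}$. Let $v$ be $\sqrt{m+1}$ times the sample mean in the first region. Then $v\sim\N(\theta,1+h)$ with $\theta=\sqrt{m+1}\,\xi_{0,1}$. For prediction in this region, $\psi_x=0$ when $\lambda=0$. When $\lambda=\lambda_0$, we have $\psi_x(z;y)=\Psi(v+z)-\Psi(v)$, where now
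\[
\Psi(z)=\frac{z^2}2-\log Y(z),\qquad Y(z)=\int e^{zs-s^2/2-\gamma|s|}\,\d s,\qquad \gamma=\frac{n\lambda_0}{\sqrt{m+1}}\to\infty.
\]
Integration by parts gives $|\Psi'|\le\gamma$ on $\R$, and $\Psi(0)={\rm O}(\log\gamma)$.

\medskip\noindent
(i) The zeros of $Y$

\medskip
We have $Y(z)=Z(z-\gamma)+Z(-z-\gamma)$, where
\[
Z(z)=\int_0^\infty e^{zs-s^2/2}\d s=\sqrt{2\pi}\,e^{z^2/2}\Phi(z).
\]
The identity $Z'=1+zZ$ shows that all zeros of $Z$ are simple. Since $|Z'(z)|\le(\re z)^{-2}$ for $\re z<0$, it also gives $Z(z)\sim-1/z$ as $\re z\to-\infty$. Moreover, $Z(z)+Z(-z)=\sqrt{2\pi}e^{z^2/2}$. Hence each horizontal strip contains finitely many zeros, none of them real. A zero exists, for otherwise Hadamard's theorem would make $Z$ the exponential of a polynomial, contradicting $Z(z)\sim-1/z$. Thus $0<w_0<\infty$.

Take $\beta>w_0$ such that $Z$ has no zero with $w_0<|\im z|\le\beta$. Remove from the strip $|\im z|\le\beta$ discs of any fixed small radius around the points $\pm(\gamma+z')$, where $Z(z')=0$. On the remaining set, for large $n$,
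\begin{equation}\label{eq:Y}
|Y(z)|\ge cY(\re z).
\end{equation}
To see this, assume $\re z\ge0$ by symmetry. If $\re z\le\gamma-C$ with $C$ large, each of the two summands of $Y$ has real part at least half its value at $\re z$. Otherwise $|Z(z-\gamma)|\ge cZ(\re z-\gamma)\ge cZ(-C)$, while the second summand is ${\rm O}(1/\gamma)$.

By \eqref{eq:Y} and Hurwitz's theorem, for large $n$ the function $Y$ has a fixed number $n_0$ of zeros in $0\le\im z\le\beta$. They are simple, their imaginary parts tend to $w_0$, and their real parts are separated by a constant $c_0>0$. Neither $n_0$ nor $c_0$ changes if $\beta$ is moved closer to $w_0$.

The variance bound of Lemma 1 gives $|Y'(z)-\mu Y(z)|\le Y(\re z)$, where $\mu=(Y'/Y)(\re z)$. Hence $|\Psi'|\le\gamma+C$ wherever \eqref{eq:Y} holds.

\medskip\noindent
(ii) Upper bounds

\medskip
By (i), condition (A2) holds for each $w<w_0$ and all large $n$. Also $a_x\le\gamma$, and Jensen's inequality gives $L(\hat y_x,x;y)\le C(1+p^2)$. Apply Theorems 2 and 3 with $W=\infty$. They show that $\E|\IC|\le n^4$ for large $n$, and that the bias is at most $\exp\{-\tau^2m^2/2+{\rm o}(m)\}$. Taking $\kappa$ close to one allows any $\tau<2w_0$ for the constant rule, and any $\tau<w_0$ uniformly over all rules.

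\medskip\noindent
(iii) An identity satisfied by every criterion

\medskip
Let $\zeta$ be a zero of $Y$ with the smallest positive imaginary part, and put $v_0=\re\zeta$. We treat two cases together. In case $j=0$, the rule is $\hat\lambda\equiv\lambda_0$ and we set $H\equiv1$. In case $j=1$, the rule is $\hat\lambda=\lambda_01\{v\le v_0\}$ and we set $H(z)=\Phi\{\sqrt m(v_0-z)\}$.

Fix $\xi_{0,2}=\cdots=\xi_{0,p}=0$, so that $v$ is sufficient for $\theta$. As a function of $v$, the statistic $g_x$ for the first region is $\Psi H-P_h(\Psi\,1\{\hat\lambda=\lambda_0\})$. The expected losses in the other regions depend on $v$ only through $\hat\lambda$. Lemma 2 therefore gives
\[
R(X)=mP_1(\Psi H)(\theta)+P_{1+h}T_0(\theta)
\]
for a function $T_0$ with $|T_0(v)|\le e^{{\rm o}(m)}(1+|v|)$.

Let $T$ satisfy $\sup\E|T|\le e^{{\rm o}(m)}$ and have bias at most $\delta$. Put $T_1=(\E[T\mid v]-T_0)/m$. The function $\mathcal B=P_{1+h}T_1-P_1(\Psi H)$ satisfies $|\mathcal B|\le\delta$. Comparing the weight with its image under $P_{1+h}$, as in Section 3.3, gives
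\[
\int\frac{|T_1(v)|}{1+(v-v_0)^4}\,\d v\le e^{{\rm o}(m)}.
\]
Fix $\tau>(2-j)w_0$, and define the test function
\[
\phi(z)=e^{i\tau m(z-v_0)}\,\check\chi\{B(z-\zeta)\}.
\]
Here $\check\chi$ is entire and decreases rapidly in horizontal strips. We choose $B$ so that $|\check\chi(z)|\le\check\chi(0)/(2n_0)$ whenever $|\re z|\ge c_0B$ and $|\im z|\le1$. We then decrease $\beta$ so that $w_0<\beta<\min(\tau,w_0+1/B)$.

The Fourier transform of $\phi(v_0+\cdot)$ is supported within $\kappa B$ of $\tau m$, and it and its first four derivatives are bounded uniformly in $n$. Let $\phi_1$ be the Schwartz function with $P_1\phi_1=\phi$. Then
\[
\int\Psi H\phi=\int T_1\,P_h\phi-\int\mathcal B\phi_1 .
\]
Bounding $P_h\phi$ and $\phi_1$ by \eqref{eq:ker}, we obtain
\begin{equation}\label{eq:up}
\Big|\int_\R\Psi H\phi\Big|\le e^{-\tau^2m/2+{\rm o}(m)}+\delta\,e^{\tau^2m^2/2+{\rm O}(m)}.
\end{equation}

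\medskip\noindent
(iv) Lower bounds

\medskip
Slit the strip $0\le\im z\le\beta$ vertically from each zero of $Y$ up to the top edge. The function $\Psi$ continues holomorphically to the slit strip, with a jump of $\pm2\pi i$ across each slit. By Cauchy's theorem, $\int_\R\Psi H\phi$ equals the integral along the top edge plus the integrals of $\pm2\pi iH\phi$ along the slits.

In case $j=1$, integrating the normal density horizontally and vertically gives
\[
|H(u+it)|\le1+e^{m\{t^2-(u-v_0)^2\}/2},\qquad H(v_0+it)=\tfrac12-iI(t),
\]
where $I(t)=(2\pi)^{-1/2}\int_0^{t\sqrt m}e^{s^2/2}\d s=e^{mt^2/2+{\rm o}(m)}$ on the slits. In case $j=0$, put $I\equiv1$.

Each point of the top edge can be reached from $\R$ by a path of bounded length that avoids the slits and the discs of (i). Hence $|\Psi(z)|\le e^{{\rm o}(m)}(1+|z-v_0|)$ there, and the top edge contributes at most
\[
\exp\{m(j\beta^2/2-\tau\beta)+{\rm o}(m)\}.
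\]

On the slit from $\zeta$, the value $\phi(v_0+it)$ is real and at least $\check\chi(0)e^{-\tau mt}$, because $\chi$ is even and nonnegative. Every other slit starts at a height of at least $\im\zeta$. On such a slit, $|H|\le I(t)$ and $|\phi|\le\check\chi(0)e^{-\tau mt}/(2n_0)$ for large $n$. The total contribution of the slits therefore has modulus at least
\[
\pi\check\chi(0)\int_{\im\zeta}^\beta I(t)e^{-\tau mt}\,\d t=\exp\{m(jw_0^2/2-\tau w_0)+{\rm o}(m)\}.
\]
This dominates the contribution of the top edge, because $w_0<\beta<\tau$. It also dominates the first term in \eqref{eq:up}, because $\tau>(2-j)w_0$ implies $jw_0^2/2-\tau w_0>-\tau^2/2$. Consequently,
\[
\delta\ge\exp\{-\tau^2m^2/2-{\rm O}(m)\}.
\]
Letting $\tau$ decrease to $(2-j)w_0$ proves both lower bounds. \qed

\end{document}
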